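# The Value of the Associative Prediction Game: Sharp Minimax Regret at Every Memory Load

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time memory predicts each value from its key before storing the pair. For $T$ bounded pairs whose keys span $\kappa$ dimensions, the minimax regret against maps of norm at most $\sqrt\kappa$ is known to have order $\kappa\log(T/\kappa)$. Existing bounds agree on the constant only when the load $T/\kappa$ tends to infinity. We determine the minimax regret for every $T>\kappa$, every comparator radius $R$, and every value dimension. Up to a factor $1-O(\log\kappa/\kappa)$ that is uniform in all other parameters, it equals

$$
\frac12\min_{\lambda>0}\left\{\lambda R^2+T\left[1-\left(1+\frac{T}{\lambda\kappa}\right)^{-\kappa/T}\right]\right\}.
$$

The Vovk–Azoury–Warmuth (VAW) readout with the minimizing ridge parameter never exceeds this value. We also show that the relative error of the formula can approach $1/\kappa$, so our error term is optimal up to its logarithm.

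## 1 Introduction

Recurrent associative memories can be read as online regression algorithms that fit a linear map from keys to values (Wang et al., 2025). Anonymous (2026) compares such memories through a bounded prediction game. The main result of that paper, its Theorem 2, concerns scalar values, comparator radius $\sqrt\kappa$, and $T\ge2\kappa$. It places the minimax regret in the range

$$
\frac{\kappa}{48}\log(T/\kappa)\le\mathfrak R_T^*\le\frac\kappa2+\frac\kappa2\log(1+T/\kappa).\tag{1}
$$

The upper bound is achieved by VAW. Classical arguments show that its leading constant is correct when each key direction receives an unbounded number of observations. They leave a constant-factor gap when a large memory stores only a few pairs per direction. This leads to our question: *how much regret is unavoidable at a given load, and can any readout incur less than VAW?*

We answer it with one formula that covers all horizons and comparator radii. As the rank grows, tuned VAW becomes minimax including the constant, uniformly over these parameters. Both sides of Eq. 1 have to move. At $T=2\kappa$, for example, Eq. 1 gives the interval $[0.014\kappa,\,1.05\kappa]$. We show that the value is $(0.7886\ldots)\kappa-O(\log\kappa)$.

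The upper bound is a short refinement of the usual VAW analysis. Our main contribution is the lower bound, which must meet four requirements on a single stream. The keys must fill all directions evenly, every key must have the same leverage, every value must be unpredictable, and the comparator must stay in its ball. We construct a stream that meets all four at the cost of $O(\log\kappa)$ of the $\kappa$ directions.

## 2 Related Work

**Bounds for online regression.** The VAW forecaster and its log-determinant bound are due to Vovk (2001) and Azoury and Warmuth (2001). Vovk also proved that the coefficient of $\log T$ is optimal in fixed dimension. Takimoto and Warmuth (2000) solved the game with one repeated key exactly. Gaillard et al. (2019) obtained the lower bound $\frac\kappa2[\log(T/\kappa)-3-\log\log T]$ in our normalization. These lower bounds use basis keys, which cannot reach the value of the game at load two (Section 4.2). Mayo et al. (2022) give rates that depend on the comparator radius, up to constant factors.

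**Exact minimax strategies.** Bartlett et al. (2015) solve the game in which all keys are announced in advance and satisfy a compatibility condition. Malek and Bartlett (2018) extend that strategy to sequential keys under further constraints on the adversary. Our keys are restricted only in norm and rank.

**Keys that depend on past values.** Lower bounds with random signs and predictable keys underlie the offset Rademacher analysis of Rakhlin and Sridharan (2014). Chen et al. (2026) use such streams to show that regret against unbounded comparators is linear in $T$ from dimension two onward. Our streams are of the same type, and Theorem 1 describes the transition from logarithmic to linear regret as $R$ grows.

**Tools.** Playing orthogonally to the current state is an idea of Abernethy et al. (2008). Building vectors from interlacing spectra is the eigenstep method of Cahill et al. (2013). Our control of the comparator norm resembles self-adjusting budget rules in revenue management (Jasin, 2014).

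## 3 The Bounded Associative Game

**The game.** Fix integers $m\ge1$, $1\le\kappa\le d$, and $T>\kappa$, together with a radius $R>0$. In round $t$ the learner is shown $k_t\in\mathbb R^d$, outputs $\widehat v_t\in\mathbb R^m$, and is then shown $v_t$. A stream is *admissible* if $\|k_t\|\le1$ and $\|v_t\|\le1$ for all $t$, and its keys span at most $\kappa$ dimensions. Vector norms are Euclidean and logarithms are natural. Define

$$
\mathrm{Reg}_T(\widehat v;U)=\frac12\sum_{t=1}^T\left(\|\widehat v_t-v_t\|^2-\|Uk_t-v_t\|^2\right),\qquad
\mathfrak R_T^*=\inf_{\widehat v}\ \sup_{\text{streams}}\ \mathbb E\max_{\|U\|_{\rm F}\le R}\mathrm{Reg}_T(\widehat v;U).
$$

The infimum runs over causal, possibly randomized forecasters, and the supremum over admissible streams. We call $n=T/\kappa>1$ the *load*. It need not be an integer. Eq. 1 is the case $m=1$, $R=\sqrt\kappa$, $n\ge2$.

**The memory and its readout.** For $\lambda>0$, put

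$$
A_t=\lambda I+\sum_{s\le t}k_sk_s^\top,\qquad W_t=\Big(\sum_{s<t}v_sk_s^\top\Big)A_{t-1}^{-1},\qquad h_t=k_t^\top A_{t-1}^{-1}k_t .
$$

Here $W_t$ is the recursive least-squares state and $h_t$ is the leverage of the current key. VAW outputs $\widehat v_t=W_tk_t/(1+h_t)$.

## 4 How much regret is unavoidable?

### 4.1 The cost of the gated readout

Define

$$
q(\lambda)=\left(\frac{\lambda}{\lambda+n}\right)^{1/n},\qquad
V=V(T,\kappa,R)=\frac12\min_{\lambda>0}\left\{\lambda R^2+T\,[1-q(\lambda)]\right\}.\tag{2}
$$

The derivative $q'(\lambda)=\lambda^{1/n-1}(\lambda+n)^{-1/n-1}$ decreases strictly from $\infty$ to $0$. The minimizer $\lambda_*$ is therefore the unique solution of

$$
R^2\lambda(\lambda+n)=T\,q(\lambda).\tag{3}
$$

**Proposition 1** (Upper bound). *On every admissible stream, VAW with parameter $\lambda$ satisfies, for every $U$,*

$$
\mathrm{Reg}_T(\widehat v;U)\le\frac\lambda2\|U\|_{\rm F}^2+\frac12\sum_{t=1}^T\frac{h_t}{1+h_t}\le\frac\lambda2\|U\|_{\rm F}^2+\frac T2\,[1-q(\lambda)].\tag{4}
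$$

Appendix A contains the proof. The first inequality is classical. The usual next step bounds $h_t/(1+h_t)$ by $\log(1+h_t)$, which loses a constant factor when leverages are not small. We use the arithmetic–geometric mean inequality instead. Since $T[1-q(\lambda)]<\kappa\log(1+n/\lambda)$, the result is always smaller than the classical worst-case bound.

### 4.2 The tuned readout attains the value of the game

**Theorem 1** (Minimax regret at every load and radius). *For all $m\ge1$, $1\le\kappa\le d$, $T>\kappa$, and $R>0$,*

$$
\left(1-\frac{67\,(2+\log\kappa)}{\kappa}\right)V(T,\kappa,R)\ \le\ \mathfrak R_T^*\ \le\ V(T,\kappa,R).\tag{5}
$$

*VAW with $\lambda=\lambda_*$ achieves the upper bound on every admissible stream.*

The upper bound follows from Proposition 1. Appendix B proves the lower bound.

**Interpretation.** The factor in Eq. 5 depends only on the rank, so the same formula governs very different regimes. If $R\sqrt T/\kappa\to0$, then $V\sim R\sqrt T$. If $R=\sqrt\kappa$ and $n\to\infty$, then $V/\kappa=\frac12\log(en)+o(1)$. If $R=\sqrt\kappa\,e^{an}$ for a fixed $a>0$ and $n\to\infty$, then $V/T\to\frac12(1-e^{-2a})$. Across and between these regimes, no forecaster can improve on the guarantee of tuned VAW by more than a fraction $O(\log\kappa/\kappa)$.

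**Why it holds.** Equality in Eq. 4 asks for constant leverage and a final covariance that is flat on the key span. We arrange both, up to boundary effects, by moving two eigenvalues at a time. Their sum grows linearly, which gives unit keys. Their product grows geometrically, which gives constant leverage.

These keys overlap, so a map fitted to earlier pairs already has a nonzero output on the next key. That output is costly when the next value is a fair sign. We cancel it by tilting the key slightly into directions that are already full. Finally, we rescale each update of the comparator according to its unused norm. After $j$ directions are full, the tilt has relative cost $O(1/j)$ and the rescaling has relative cost $O(1/(\kappa-j))$. Summing over $j$ gives the logarithm in Eq. 5.

For the radius in Eq. 1, the formula is accurate on all long streams, whatever the rank.

**Corollary 1** (Radius $\sqrt\kappa$). *If $R=\sqrt\kappa$, then*

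$$
0\le V-\mathfrak R_T^*\le34\,(2+\log\kappa)\,[1+\log(1+n)].
$$

*Moreover, there is an absolute constant $C$ such that, for all $T\ge16$ and all $\kappa<T$,*

$$
\mathfrak R_T^*\ge\left(1-C\,\frac{\log\log T}{\log T}\right)V .
$$

Appendix C.1 derives the second statement from Theorem 1 for large rank and from the classical Beta-prior argument for small rank. Table 1 compares the bounds at three loads.

| Bound divided by $\kappa$ | $n=2$ | $n=4$ | $n=16$ |
|---|---|---|---|
| Lower bound in Eq. 1 | 0.014 | 0.029 | 0.058 |
| Lower bound from $\kappa$ Takimoto–Warmuth games | 0.625 | 0.776 | 1.152 |
| **Limit of $\mathfrak R_T^*/\kappa$ as $\kappa\to\infty$ (Theorem 1)** | **0.789** | **1.095** | **1.786** |
| Log-determinant upper bound with its best $\lambda$ | 1.025 | 1.296 | 1.916 |
| Upper bound in Eq. 1 | 1.049 | 1.305 | 1.917 |

Table 1: Regret per key direction for $R=\sqrt\kappa$. The second row is $\frac12\sum_{j\le n}a_j$, where $a_n=1/n$ and $a_{j-1}=a_j+a_j^2$.

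No choice of values on basis keys could close the gap at $n=2$. A basis key used $j$ times contributes at most $1+\frac12+\dots+\frac1j\le(j+1)/2$ to the sum in Eq. 4. On such streams, the VAW guarantee is therefore at most $0.75\kappa+\lambda\kappa/2$ for every $\lambda>0$.

### 4.3 A relative error of order $1/\kappa$ is necessary

When the comparator can be very large, the game loses one direction relative to the formula.

**Proposition 2** (Fixed rank and large radius). *Let $m=1$ and fix $d=\kappa\ge2$. If $T\to\infty$ and $\log R/\log T\to\infty$, then*

$$
\mathfrak R_T^*\sim\frac T2\left(1-R^{-2(\kappa-1)/T}\right),\qquad V\sim\frac T2\left(1-R^{-2\kappa/T}\right).
$$

*In particular, $\mathfrak R_T^*/V\to1-1/\kappa$ when $\log R=\sqrt T$.*

Appendix C.2 contains the proof.

**Interpretation.** The best comparator has outputs of bounded mean square, so changing its length by a small relative amount barely changes its loss. Its length is thus cheap to learn, and only its orientation costs $\log R$ per dimension. Consequently, no factor larger than $1-1/\kappa$ can replace the one in Eq. 5.

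## 5 Discussion and Limitations

Theorem 1 shows that, for a memory of large rank, ridge statistics and a scalar output gate are enough for essentially optimal worst-case prediction. The ridge parameter that certifies this depends on the load. For $R=\sqrt\kappa$, it is about $0.32$ at $n=2$ and tends to $1$ as $n\to\infty$.

We have not optimized the constant 67, and the lower bound in Eq. 5 is positive only for $\kappa\ge558$. For fixed rank, $R=\sqrt\kappa$, and $T\to\infty$, we do not improve the classical leading term. The worst relative error of $V$ lies between $1/\kappa$ and $O(\log\kappa/\kappa)$, and we leave this logarithm open. The tuning uses $T$, $\kappa$, and $R$. All results concern prediction on the update keys and give no guarantee for retrieval on other queries.

## 6 Conclusion

We replaced the minimax rate of the bounded associative game by an explicit value, accurate to a factor $1-O(\log\kappa/\kappa)$ for all horizons, radii, and value dimensions. Tuned VAW achieves this value, and streams of random signs on overlapping keys force it.

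## A The upper bound: proof of Proposition 1

Let $\Phi_t$ be the minimum over $W$ of $\frac\lambda2\|W\|_{\rm F}^2+\frac12\sum_{s\le t}\|Wk_s-v_s\|^2$. At time $t-1$ this objective equals $\Phi_{t-1}+\frac12\mathrm{Tr}[(W-W_t)A_{t-1}(W-W_t)^\top]$. Adding the next loss and minimizing gives

$$
\Phi_t-\Phi_{t-1}=\frac{\|W_tk_t-v_t\|^2}{2(1+h_t)}.
$$

The error $\widehat v_t-v_t$ is a convex combination of $W_tk_t-v_t$ and $-v_t$, with weights $1/(1+h_t)$ and $h_t/(1+h_t)$. Hence

$$
\frac12\|\widehat v_t-v_t\|^2\le\Phi_t-\Phi_{t-1}+\frac{h_t}{2(1+h_t)}.\tag{A.1}
$$

Summing, and bounding $\Phi_T$ by the objective at $U$, proves the first inequality of Eq. 4.

The key covariance has rank at most $\kappa$ and trace at most $T$. Thus $\prod_t(1+h_t)=\det(A_T/\lambda)\le(1+n/\lambda)^\kappa$. By the arithmetic–geometric mean inequality,

$$
\frac1T\sum_{t=1}^T\frac1{1+h_t}\ge\prod_{t=1}^T(1+h_t)^{-1/T}\ge q(\lambda).
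$$

This is the second inequality. □

## B The lower bound: proof of Theorem 1

The zero stream shows that $\mathfrak R_T^*\ge0$, which settles $\kappa=1$. From now on $\kappa\ge2$, and we work in a fixed copy of $\mathbb R^\kappa$ inside $\mathbb R^d$.

### B.1 Random signs and a martingale comparator

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A quantity indexed by $t$ is *predictable* if it is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$.

**Lemma 1.** *Let $N\le T$, let $k_t,z_t\in\mathbb R^\kappa$ be predictable, and put $u_t=u_{t-1}+\varepsilon_tz_t$ with $u_0$ deterministic. Suppose that on every outcome $\|u_N\|\le R$, and that $\|k_t\|\le1$ and $\langle k_t,u_{t-1}\rangle=0$ for all $t\le N$. Then*

$$
2\,\mathfrak R_T^*\ge\sum_{t=1}^N\mathbb E\Big[2\langle k_t,z_t\rangle-\sum_{s\le t}\langle k_s,z_t\rangle^2\Big].
$$

*Proof.* Fix a unit vector $e\in\mathbb R^m$. Use the pairs $(k_t,\varepsilon_te)$ for $t\le N$ and zero pairs afterward. This stream is admissible and can be drawn before play, so its average regret bounds the worst case from below.

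The prediction $\widehat v_t$ is independent of $\varepsilon_t$, so $\mathbb E\|\widehat v_t-v_t\|^2\ge1$ for $t\le N$. Comparing with $U=eu_N^\top$ gives

$$
2\,\mathfrak R_T^*\ge\sum_{s=1}^N\mathbb E\left[2\varepsilon_s\langle k_s,u_N\rangle-\langle k_s,u_N\rangle^2\right].
$$

Since $k_s\perp u_{s-1}$, we have $\langle k_s,u_N\rangle=\sum_{t=s}^N\varepsilon_t\langle k_s,z_t\rangle$. This is a sum of martingale differences. Therefore

$$
\mathbb E[\varepsilon_s\langle k_s,u_N\rangle]=\mathbb E\langle k_s,z_s\rangle,\qquad
\mathbb E\langle k_s,u_N\rangle^2=\sum_{t=s}^N\mathbb E\langle k_s,z_t\rangle^2.
$$

Exchange the two sums to finish. □

For the rest of Appendix B, set

$$
\lambda=\lambda_*,\qquad q=q(\lambda_*),\qquad g=1-q,\qquad\rho=R^2/\kappa,\qquad N=\lfloor(\kappa-1)n\rfloor.
$$

Eqs. 2 and 3 become

$$
\rho=q\left(\frac1\lambda-\frac1{\lambda+n}\right),\qquad2V=\kappa\,(ng+\lambda\rho).\tag{B.1}
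$$

### B.2 Unit vectors with constant leverage

We use the converse of eigenvalue interlacing (Horn and Johnson, 2013, Section 4.3). If a real symmetric matrix $B$ has eigenvalues $a_1\ge\dots\ge a_\kappa$, and

$$
a_1'\ge a_1\ge a_2'\ge a_2\ge\dots\ge a_\kappa'\ge a_\kappa,
$$

then $B+xx^\top$ has eigenvalues $a_1',\dots,a_\kappa'$ for some real vector $x$.

**Lemma 2.** *There are a symmetric matrix $B_0$ and unit vectors $x_1,\dots,x_N\in\mathbb R^\kappa$ such that $B_t=B_0+\sum_{s\le t}x_sx_s^\top$ has the following properties for $0\le t\le N$.*

1. *All eigenvalues of $B_t$ lie in $[\lambda,\lambda+n]$. At most two, counted with multiplicity, lie in the interior.*
2. *$\det B_t=q^{-t}\det B_0$.*
3. *The number $\sigma_t=(q/\rho)\,\mathrm{Tr}(B_0^{-1}-B_t^{-1})$ satisfies $|\sigma_t-t/n|\le1$ and $\sigma_t\le\kappa-1$.*

*Proof.* Put $\mu=n/\log(1+n/\lambda)$. Then $\lambda<\mu<\lambda+n$ and $e^{-1/\mu}=q$. For $s\in[0,n]$, consider

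$$
P_s(\xi)=\xi^2-(\lambda+\mu+s)\,\xi+\lambda\mu e^{s/\mu}.
$$

The roots of $P_0$ are $\lambda$ and $\mu$, and those of $P_n$ are $\mu$ and $\lambda+n$. The function $s\mapsto P_s(\mu)=\mu(\lambda e^{s/\mu}-\lambda-s)$ is strictly convex and vanishes at both endpoints, so it is negative between them. Hence $P_s$ has distinct positive roots $\alpha(s)\le\mu\le\beta(s)$ throughout $[0,n]$, and they depend smoothly on $s$.

Differentiating their sum and the logarithm of their product gives $\alpha'+\beta'=1$ and $\alpha'/\alpha+\beta'/\beta=1/\mu$. Thus

$$
\alpha'=\frac{1/\mu-1/\beta}{1/\alpha-1/\beta}\in[0,1],
$$

and both roots are nondecreasing. It follows that

$$
f(s)=\begin{cases}\lambda,&s\le0,\\ \alpha(s),&0\le s\le n,\\ \beta(s-n),&n\le s\le2n,\\ \lambda+n,&s\ge2n\end{cases}
$$

is well defined and nondecreasing.

Set $a_i(t)=f(t-(i-2)n)$. Since $n\ge1$, we have $a_i(t)\ge a_i(t-1)\ge a_{i+1}(t)$. Start from $B_0=\mathrm{diag}(\mu,\lambda,\dots,\lambda)$, whose eigenvalues are the $a_i(0)$. The converse of interlacing supplies successive vectors $x_t$ for which $B_t$ has eigenvalues $a_1(t),\dots,a_\kappa(t)$.

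Write $t=jn+s$ with $j\in\{0,\dots,\kappa-2\}$ and $s\in[0,n]$. The spectrum of $B_t$ consists of $j$ copies of $\lambda+n$, the roots $\beta(s)$ and $\alpha(s)$, and $\kappa-j-2$ copies of $\lambda$. This proves property 1. It also gives

$$
\mathrm{Tr}\,B_t=(\kappa-1)\lambda+\mu+t,\qquad\det B_t=\lambda^{\kappa-1}\mu\,e^{t/\mu}.
$$

The first identity shows that $\|x_t\|=1$, and the second is property 2.

By Eq. B.1, the function $\chi(\xi)=(q/\rho)(1/\lambda-1/\xi)$ increases from $0$ to $1$ on $[\lambda,\lambda+n]$. We have

$$
\sigma_t=j+\chi(\alpha(s))+\chi(\beta(s))-\chi(\mu).
$$

Since $\alpha\le\mu\le\beta$, this lies in $[j,j+1]$. So does $t/n$, which proves property 3. □

**Update directions.** Put $b_t=B_t^{-1}x_t$ and $\delta_t=\sigma_t-\sigma_{t-1}$. Apply the determinant lemma and the Sherman–Morrison formula to $B_{t-1}=B_t-x_tx_t^\top$. With property 2, they give

$$
\langle x_t,b_t\rangle=g,\qquad b_tb_t^\top=q\,(B_{t-1}^{-1}-B_t^{-1}),\qquad\|b_t\|^2=\rho\delta_t.\tag{B.2}
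$$

Consequently,

$$
\sum_{s\le t}b_sb_s^\top\preceq q\,(\lambda^{-1}I-B_t^{-1})\preceq\rho I,\tag{B.3}
$$

so $0<\delta_t\le1$. Also,

$$
\sum_{s\le t}\langle x_s,b_t\rangle^2=b_t^\top(B_t-B_0)b_t\le g-\lambda\rho\delta_t.\tag{B.4}
$$

**Full directions.** Let $F_t=\ker((\lambda+n)I-B_t)$. For $y\in F_t$ and $t<t'\le N$,

$$
(\lambda+n)\|y\|^2\ge y^\top B_{t'}y=(\lambda+n)\|y\|^2+\sum_{t<s\le t'}\langle x_s,y\rangle^2.
$$

Thus $y$ is orthogonal to all later $x_s$. It follows that $B_{t'}y=(\lambda+n)y$, and hence that $\langle b_{t'},y\rangle=0$. In short,

$$
x_{t'},\,b_{t'}\perp F_t\qquad(t'>t).\tag{B.5}
$$

Let $\Pi_t$ be the orthogonal projection onto $F_t^\perp$. On that subspace, the middle matrix in Eq. B.3 has at most two nonzero eigenvalues, by property 1. Therefore

$$
\sum_{s\le t}\|\Pi_tb_s\|^2\le2\rho.\tag{B.6}
$$

### B.3 Keeping the comparator in its ball

Put $r_t=\kappa-\sigma_t\ge1$. Starting from $u_0=0$ and $M_0=1$, define the following quantities recursively for $t\le N$. First set

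$$
\Delta_t=\frac{2\sqrt{M_{t-1}}\,\langle u_{t-1},b_t\rangle}{\rho\,r_t}.
$$

Let $\tau$ be the first $t$ with $|M_{t-1}-1|+|\Delta_t|>1$, and let $\tau=\infty$ if there is none. Then set

$$
\theta_t=\sqrt{M_{t-1}}\,\mathbf 1\{\tau>t\},\qquad u_t=u_{t-1}+\varepsilon_t\theta_tb_t,\qquad M_t=M_{t-1}-\varepsilon_t\Delta_t\mathbf 1\{\tau>t\}.
$$

The quantities $\Delta_t$, $\mathbf 1\{\tau>t\}$, and $\theta_t$ are predictable. The process $M_t$ is a martingale with mean one, and the stopping rule keeps it in $[0,2]$. In particular, $\theta_t\le\sqrt2$ and $\mathbb E\theta_t^2\le1$.

**Lemma 3.** *For $t<\tau$ we have $\|u_t\|^2=\rho(\kappa-r_tM_t)$. On every outcome, $\|u_N\|\le R$. Moreover, for $1\le t\le N$,*

$$
r_t^2\,\mathbb E(M_t-1)^2\le8\sigma_t,\qquad\mathbb E(1-\theta_t)^2\le\frac{32}{r_t},\qquad\mathbb E\theta_t^2\ge1-\frac{64}{r_t}.\tag{B.7}
$$

*Proof.* The identity holds at $t=0$. If it holds at $t-1$ and $t<\tau$, then

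$$
\|u_t\|^2/\rho=\kappa-r_{t-1}M_{t-1}+\varepsilon_tr_t\Delta_t+\delta_tM_{t-1}=\kappa-r_tM_t.
$$

The process $u_t$ makes no move in round $\tau$ or later. Thus $\|u_N\|^2\le\rho\kappa=R^2$.

Orthogonality of martingale increments and Eq. B.3 give

$$
\mathbb E\langle u_{t-1},b_t\rangle^2=\sum_{s<t}\mathbb E[\theta_s^2]\,\langle b_s,b_t\rangle^2\le\rho^2\delta_t.
$$

Hence $\mathbb E\Delta_t^2\le8\delta_t/r_t^2$. Since $r_s$ decreases,

$$
\mathbb E(M_t-1)^2\le\sum_{s\le t}\mathbb E\Delta_s^2\le8\sigma_t/r_t^2,
$$

which is the first estimate.

For the other two, put $D_t=(M_{t-1}-1)^2+\Delta_\tau^2\mathbf 1\{\tau\le t\}$. Using $r_{s-1}=r_s+\delta_s\le2r_s$,

$$
\begin{aligned}
\mathbb ED_t&=\sum_{s<t}\mathbb E[\Delta_s^2\mathbf 1\{\tau>s\}]+\sum_{s\le t}\mathbb E[\Delta_s^2\mathbf 1\{\tau=s\}]\\
&\le8\sum_{s\le t}\frac{\delta_s}{r_s^2}\le16\sum_{s\le t}\left(\frac1{r_s}-\frac1{r_{s-1}}\right)\le\frac{16}{r_t}.
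\end{aligned}
$$

If $\tau\le t$, then $\theta_t=0$ and $M_{t-1}=M_{\tau-1}$, so the stopping condition forces $D_t>1/2$. If $\tau>t$, then $\theta_t^2=M_{t-1}$ and $(1-\theta_t)^2\le(1-\theta_t^2)^2=D_t$. In both cases,

$$
(1-\theta_t)^2\le2D_t,\qquad\theta_t^2\ge M_{t-1}-4D_t.
$$

Taking expectations completes the proof. □

### B.4 Making each key orthogonal to the comparator

Let $y_t$ be the projection of $u_{t-1}$ onto $F_{t-1}$, and put $p_t=\langle u_{t-1},x_t\rangle$. If $p_t=0$, set $c_t=1$ and $k_t=x_t$. Otherwise set

$$
c_t=\frac{\|y_t\|^2}{\|y_t\|^2+p_t^2},\qquad k_t=c_tx_t-\frac{p_t}{\|y_t\|^2+p_t^2}\,y_t.
$$

These keys are predictable. Since $\langle y_t,u_{t-1}\rangle=\|y_t\|^2$, they satisfy $\langle k_t,u_{t-1}\rangle=0$. By Eq. B.5, they also satisfy $\|k_t\|^2=c_t\le1$ and

$$
\langle k_s,b_t\rangle=c_s\langle x_s,b_t\rangle\qquad(s\le t).\tag{B.8}
$$

**Lemma 4.** *We have $c_1=1$. For $2\le t\le N$,*

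$$
\mathbb E[\theta_t(1-c_t)]\le17\min\{1,1/\sigma_{t-1}\}.
$$

*Proof.* The first claim follows from $u_0=0$. For $t\ge2$, put

$$
Y=\|\Pi_{t-1}u_{t-1}\|^2,\qquad X=\frac{\|u_{t-1}\|^2}{\rho\sigma_{t-1}}.
$$

Eq. B.6 and $\mathbb E\theta_s^2\le1$ give $\mathbb EY\le2\rho$. Since $x_t$ is a unit vector in $F_{t-1}^\perp$, we have $p_t^2\le Y$. Together with $\|u_{t-1}\|^2=\|y_t\|^2+Y$, this yields $(1-c_t)\|u_{t-1}\|^2\le Y$.

Multiplying the inequality $1\le2X+(1-X)^2$ by $1-c_t\in[0,1]$ now gives

$$
1-c_t\le\frac{2Y}{\rho\sigma_{t-1}}+(1-X)^2.
$$

On $\{\tau>t\}$, Lemma 3 gives $1-X=r_{t-1}(M_{t-1}-1)/\sigma_{t-1}$. By the first estimate in Eq. B.7,

$$
\mathbb E[(1-c_t)\mathbf 1\{\tau>t\}]\le\frac4{\sigma_{t-1}}+\frac8{\sigma_{t-1}}.
$$

The left side is also at most one. Finally, $\theta_t\le\sqrt2\,\mathbf 1\{\tau>t\}$ and $12\sqrt2<17$. □

### B.5 Adding the costs

Apply Lemma 1 with these keys and $z_t=\theta_tb_t$. By Eqs. B.2, B.4, and B.8,

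$$
\begin{aligned}
2\langle k_t,z_t\rangle-\sum_{s\le t}\langle k_s,z_t\rangle^2&\ge2\theta_tc_tg-\theta_t^2(g-\lambda\rho\delta_t)\\
&=g\left[1-(1-\theta_t)^2-2\theta_t(1-c_t)\right]+\lambda\rho\,\delta_t\theta_t^2.
\end{aligned}\tag{B.9}
$$

Let $H=2+\log\kappa$ and $\varphi(\xi)=1/\max\{1,\xi-1\}$. Since $\varphi$ is nonincreasing,

$$
\sum_{i=1}^T\varphi(i/n)\le n\int_0^\kappa\varphi(\xi)\,d\xi\le nH.
$$

Property 3 of Lemma 2 gives $1/r_t\le\varphi((T-t)/n)$ and $\min\{1,1/\sigma_t\}\le\varphi(t/n)$. Hence

$$
\sum_{t=1}^N\frac1{r_t}\le nH,\qquad\sum_{t=1}^N\min\{1,1/\sigma_t\}\le nH.
$$

Using $\delta_t\le1$ and $\delta_t/r_{t-1}\le\log(r_{t-1}/r_t)$, we also have

$$
\sum_{t=1}^N\frac{\delta_t}{r_t}\le\sum_{t=1}^N\left(\frac{\delta_t}{r_{t-1}}+\frac1{r_t}-\frac1{r_{t-1}}\right)\le\log\kappa+1\le H.
$$

Take expectations in Eq. B.9, sum over $t$, and insert Lemmas 3 and 4:

$$
2\,\mathfrak R_T^*\ge g\,(N-32nH-34nH)+\lambda\rho\,(\sigma_N-64H).
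$$

Now $N\ge(\kappa-2)n$, $\sigma_N\ge\kappa-3$, and $H\ge2$. By Eq. B.1,

$$
2\,\mathfrak R_T^*\ge(\kappa-67H)(ng+\lambda\rho)=\left(1-\frac{67H}\kappa\right)2V.
$$

This proves Theorem 1. □

## C Proofs of the remaining statements

### C.1 Proof of Corollary 1

Taking $\lambda=1$ in Eq. 2 gives $V\le\frac\kappa2[1+\log(1+n)]$. The additive bound then follows from Theorem 1. The relative bound also follows from Theorem 1 when $\kappa\ge\sqrt T$.

Suppose $\kappa<\sqrt T$, so that $n>\sqrt T\ge4$. We use the construction of Vovk (2001), with a logarithmic prior strength as in Gaillard et al. (2019). Put $a=\log n>1$. Draw $\nu_1,\dots,\nu_\kappa$ independently with $(1+\nu_i)/2\sim\mathrm{Beta}(a/2,a/2)$. Present the $i$th basis key $\lfloor n\rfloor$ times. Its values are conditionally independent signs of mean $\nu_i$, placed along a fixed unit output vector. Pad the stream with zero pairs.

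The comparator given by $\nu$ has norm at most $\sqrt\kappa$. The expected excess loss over this comparator in a round with key $i$ is at least half the expected posterior variance of $\nu_i$. After $j$ observations of that key, the expected posterior variance is $a/[(a+1)(a+j)]$. Thus

$$
\mathfrak R_T^*\ge\frac\kappa2\,\frac a{a+1}\sum_{j=0}^{\lfloor n\rfloor-1}\frac1{a+j}\ge\frac\kappa2\,\frac a{a+1}\log\frac na\ge\frac\kappa2\,(\log n-\log\log n-1).
$$

Compare this with the upper bound on $V$ and use $\frac12\log T<\log n\le\log T$. □

### C.2 Proof of Proposition 2

Write $\psi(\xi)=\frac T2(1-e^{-2\xi/T})$. This function is increasing and concave, with $\psi(0)=0$. Hence $\xi_T\sim\xi_T'$ implies $\psi(\xi_T)\sim\psi(\xi_T')$ for positive sequences. Concavity also gives $\psi(\xi)\ge\frac25\min\{\xi,T\}$, so terms of order $\log T$ are negligible compared with $\psi(\log R)$. We must show that $V\sim\psi(\kappa\log R)$ and $\mathfrak R_T^*\sim\psi((\kappa-1)\log R)$.

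**The formula.** Eq. 3 implies $\lambda_*\le\kappa/R^2$. Use this for a lower bound on $V$, and take $\lambda=R^{-2}$ for an upper bound:

$$
\psi\left(\tfrac\kappa2\log(1+nR^2/\kappa)\right)\le V\le\tfrac12+\psi\left(\tfrac\kappa2\log(1+nR^2)\right).
$$

Both sides are asymptotic to $\psi(\kappa\log R)$.

**Lower bound.** Let $J=\lceil T/(\kappa-1)\rceil$ and $\gamma=(4T/R)^{2/J}$, which is less than one for large $T$. Write each round as $t=(i-1)J+j$, with $1\le i\le\kappa-1$ and $1\le j\le J$. Let $e_1,\dots,e_\kappa$ be the standard basis. In Lemma 1, take $N=T$, $u_0=\frac R2e_\kappa$, and

$$
x_t=\tfrac12\gamma^{(J-j)/2}e_i,\qquad z_t=(1-\gamma)\frac{x_t}{\|x_t\|^2},\qquad k_t=x_t-\frac2R\langle u_{t-1},x_t\rangle\,e_\kappa.
$$

We have $\|z_t\|\le2\gamma^{-J/2}=R/(2T)$, so $\|u_t-u_0\|\le R/2$. It follows that $\|u_T\|\le R$, $|\langle u_{t-1},x_t\rangle|\le R/4$, and $\|k_t\|\le1$. The last coordinate of $u_t$ stays at $R/2$, which gives $k_t\perp u_{t-1}$.

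For $s\le t$, the product $\langle k_s,z_t\rangle$ equals $(1-\gamma)\gamma^{(t-s)/2}$ if the two rounds share the index $i$, and is zero otherwise. Each summand in Lemma 1 is therefore at least

$$
2(1-\gamma)-(1-\gamma)^2\sum_{l\ge0}\gamma^l=1-\gamma.
$$

Hence

$$
\mathfrak R_T^*\ge\frac T2(1-\gamma)=\psi\left(\frac TJ\log\frac R{4T}\right)\sim\psi((\kappa-1)\log R).
$$

**Upper bound.** If $\log R>T^2$, predicting zero has regret at most $T/2\sim\psi((\kappa-1)\log R)$. Otherwise define

$$
\mathcal A=\{0\}\cup\left\{\pm R(1-1/T)^j:\ 0\le j\le\lceil T\log(RT)\rceil\right\},
$$

which has $O(T^3)$ elements.

Let $u$ be a best comparator. Its loss is no larger than that of zero. Its vector of $T$ residuals thus has norm at most $\sqrt T$, and its vector of outputs has norm at most $2\sqrt T$. If the last coordinate of $u$ has magnitude below $1/T$, set it to zero. Otherwise, multiply $u$ by a factor in $[1-1/T,1]$ that puts this coordinate in $\mathcal A$. In both cases the comparator stays in the ball and its output vector moves by at most $2/\sqrt T$. Its loss increases by at most $2+2/T\le4$.

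For each $a\in\mathcal A$, run ridge regression with $\lambda=R^{-2}$ on the first $\kappa-1$ key coordinates, with targets $v_t-a\langle k_t,e_\kappa\rangle$. Add $a\langle k_t,e_\kappa\rangle$ to its output and divide the sum by $1+h_t$, where $h_t$ is the leverage in those $\kappa-1$ coordinates. The resulting error is again a convex combination of the ridge residual and $-v_t$, so Eq. A.1 holds for this ridge problem. By the argument of Appendix A, this expert has regret at most

$$
\tfrac12+\psi\left(\tfrac{\kappa-1}2\log(1+TR^2)\right)
$$

against every comparator in the ball with last coordinate $a$.

Clip all experts to $[-1,1]$, which cannot increase their losses. On this interval the loss is $\frac14$-exp-concave. Exponential weights therefore has loss at most $4\log|\mathcal A|=O(\log T)$ above the best expert (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Adding the three contributions gives $\mathfrak R_T^*\le(1+o(1))\,\psi((\kappa-1)\log R)$. □
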